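# Sound Updates for Zero-Sum POSGs Can Need Doubly Exponentially Many Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-based solvers for zero-sum partially observable stochastic games (zs-POSGs) store a value function as a maximum of concave functions, each given by a collection of vectors. Their linear programs are polynomial in the size of these collections. This paper determines how large a collection must be if it is to be both sound and accurate. Suppose that the minimizer has $C\ge2$ actions and $D\ge2$ observations, let $\gamma\in(0,1)$ be the discount factor, and put

$$\kappa=\frac{\log D\cdot\log(CD)}{(\log D+\log(CD))\cdot\log(1/\gamma)}.$$

For every $\kappa'<\kappa$ we construct one finite game that needs $\exp(\epsilon^{-\kappa'})$ vectors in a single collection, for all small $\epsilon$ and all horizons $\ell$ with $\gamma^\ell\le\epsilon$. The bound holds for one update at one occupancy state, even if soundness is required only approximately and only at reachable states. It also holds for every chain of sound backups that certifies the value within $\epsilon$. Conversely, $\exp(O(\epsilon^{-\kappa}\log(1/\epsilon)))$ vectors suffice in every fixed game, so the exponent is sharp. The sequence form solves the same games in time polynomial in $1/\epsilon$.

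## 1 Introduction

Dynamic programming under partial observability has relied on sets of vectors since Smallwood and Sondik [1]. With one player, every vector bounds the optimal value from below, so point-based value iteration (PBVI) can keep the best vector at each sampled belief and discard the rest [2]. Occupancy states carry dynamic programming over to zs-POSGs [3, 4], where the optimal value is a maximum of piecewise-linear concave functions [5]. Escudie, Sabatelli and Dibangoye [6] used this structure to replace a linear program with exponentially many constraints by one that is polynomial in the stored collections of vectors. Later solvers keep the same kind of collections [7, 8, 9].

Two requirements now pull in opposite directions. A collection must be small, because each of its vectors generates constraints in the next backup. It must also be sound, that is, it must not overestimate the optimal value. Since a collection is evaluated by a *minimum*, discarding vectors raises its value. It has been noted that the representation can grow with the horizon [7, 8]. To our knowledge, it was not known whether better sampling, better pruning or a different update rule could prevent this growth.

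This paper shows that in the worst case they cannot, and finds the rate of growth. For a suitable fixed discounted game and long enough horizons, a sound and $\epsilon$-accurate collection needs $\exp(\epsilon^{-\kappa'})$ vectors, where $\kappa'$ can be taken arbitrarily close to $\kappa$. The bound is unconditional and allows arbitrary real vectors. A matching upper bound holds in every fixed game. We also give games with $O(\ell^2)$ states and $\gamma=1-1/\ell$ that need $\exp(\Omega(2^{2\ell/3}))$ vectors at accuracy $\Theta(1/\ell)$. It follows that the polynomial-size update of [6] is not sound in general, and that no polynomial-size update in this representation can be both sound and accurate.

## 2 Background

This section fixes the model and recalls the representation and operators under study.

### 2.1 Problem Formulation

A zs-POSG is a tuple $M=(X,U,Z,p,r,s_0,\gamma,\ell)$, played by a maximizer $\bullet$ and a minimizer $\circ$. The sets of hidden states $X$, joint actions $U=U^\bullet\times U^\circ$ and joint observations $Z=Z^\bullet\times Z^\circ$ are finite. The first state is drawn from $s_0$. At each stage $0,\dots,\ell-1$, action $u$ in state $x$ pays $r(x,u)$ to $\bullet$, and leads to state $y$ and observation $z$ with probability $p(y,z|x,u)$. Rewards are discounted by $\gamma\in(0,1)$.

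Each player sees only its own history of actions and observations, $o^\bullet\in O^\bullet_\tau$ or $o^\circ\in O^\circ_\tau$ at stage $\tau$. We write
$$C=|U^\circ|\ge2,\qquad D=|Z^\circ|\ge2,\qquad B=\|r\|_\infty/(1-\gamma).$$
A *fixed game* is one in which everything except $\ell$ is fixed.

### 2.2 Problem Reformulation

An *occupancy state* $s$ at stage $\tau$ is a distribution over $X\times O^\bullet_\tau\times O^\circ_\tau$. It is *reachable* if some joint policy generates it from $s_0$. Its value $\upsilon^*_\tau(s)$ is the value of the remaining game, discounted to stage $\tau$, when $(x,o^\bullet,o^\circ)$ is drawn from $s$ and each player is told its own history.

The *slice* $s[o^\circ]=s(\cdot,\cdot,o^\circ)$ is an unnormalized conditional occupancy state. A *collection* is a finite nonempty set $V\subset\mathbb R^{X\times O^\bullet_\tau}$. For nonnegative vectors $c$ and occupancy states $s$, let
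$$f_V(c)=\min_{\alpha\in V}\alpha\cdot c,\qquad F_V(s)=\sum_{o^\circ}f_V(s[o^\circ]).$$

**Theorem 2.1** (Adapted from Cunha et al. [5]). *At every stage, $\upsilon^*_\tau(s)=\max_VF_V(s)$. The maximum has one collection for each continuation policy of $\bullet$, made of the return vectors of the deterministic continuation policies of $\circ$ against it.*

### 2.3 Point-Based Operators

Let $\mathbb V_{\tau+1}$ be a finite family of collections. For each $o^\bullet$, let $\theta(V,u^\bullet|o^\bullet)$ be a distribution over $\mathbb V_{\tau+1}\times U^\bullet$. The *backup* under $\theta$ is
$$\mathbb B_\theta(c)=\min_{u^\circ}\sum_{V\in\mathbb V_{\tau+1}}\Big[\sum_{x,o^\bullet,u^\bullet}c(x,o^\bullet)\,\theta(V,u^\bullet|o^\bullet)\,r(x,u)+\gamma\sum_{z^\circ}f_V(c^{V,u^\circ,z^\circ})\Big],\tag{1}$$
where
$$c^{V,u^\circ,z^\circ}(y,o^\bullet u^\bullet z^\bullet)=\theta(V,u^\bullet|o^\bullet)\sum_xc(x,o^\bullet)\,p(y,z|x,u).$$
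The linear program of [6] maximizes $\sum_{o^\circ}\mathbb B_\theta(s[o^\circ])$ over $\theta$, and has at least one constraint per stored vector. Expanding (1) gives $\mathbb B_\theta=f_W$ for a collection $W$ of at most $C\prod_V|V|^D$ vectors. The update of [6] truncates $W$ to one minimizing vector per sampled slice.

The error bounds in [6, 7, 8] are upper bounds in terms of sample density. Chang and White [10] compute concave lower approximations of related max-min functions by mixed-integer programming. Known negative results concern other quantities, such as the complexity of POMDPs with growing state spaces [11] and the number of double-oracle iterations in POSGs [12]. If the vectors of a fixed game are indexed by $X$ alone, as in a POMDP, rounding them down to a grid leaves only $O(1/\epsilon)^{|X|}$ of them. These results leave the following question open.

> *How many vectors must a collection contain, in the worst case, to be sound and $\epsilon$-accurate?*

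## 3 The Size of Sound Collections

This section answers the question for a single update and for a complete solution.

### 3.1 Main Results

The first notion makes no assumption on how a collection is computed.

**Definition 3.1.** Let $s$ be reachable at stage $\tau<\ell$. A collection $V$ is an *$\epsilon$-update at $s$* if

- (accuracy) $F_V(s)\ge\upsilon^*_\tau(s)-\gamma^{-\tau}\epsilon$, and
- (soundness) $F_V(s')\le\upsilon^*_\tau(s')+\gamma^{-\tau}\epsilon$ for every $s'$ reachable at stage $\tau$.

Let $N_{\rm upd}(M,\epsilon)$ be the least $N$ such that every such $s$ has an $\epsilon$-update with at most $N$ vectors.

The tolerance $\gamma^{-\tau}\epsilon$ is the error at stage $\tau$ that is worth $\epsilon$ at stage $0$. A solver might hope to avoid the difficult occupancy states, or to use $\theta$ to divide them among many small collections. The second notion allows both.

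**Definition 3.2.** Finite families $\mathbb V_0,\dots,\mathbb V_\ell$ with $\mathbb V_\ell=\{\{0\}\}$ form an *$\epsilon$-certificate* if

- every $V\in\mathbb V_\tau$ with $\tau<\ell$ has a $\theta_V$ such that $f_V(c)\le\mathbb B_{\theta_V}(c)$ for all $c\ge0$, and
- some $V_0\in\mathbb V_0$ satisfies $f_{V_0}(s_0)\ge\upsilon^*_0(s_0)-\epsilon$.

Let $N_{\rm cert}(M,\epsilon)$ be the least $N$ such that some $\epsilon$-certificate has at most $N$ vectors in each collection. The number of collections is unrestricted.

A certificate yields an $\epsilon$-optimal policy for $\bullet$ (Lemma A.4). Throughout, $\kappa$ is defined by
$$\frac1\kappa=\log\frac1\gamma\cdot\Big(\frac1{\log D}+\frac1{\log(CD)}\Big).$$

**Theorem 3.3** (Proof in Appendix A). *Let $C,D\ge2$, $\gamma\in(0,1)$ and $0<\kappa'<\kappa$. There is a fixed game with these parameters and $\|r\|_\infty\le2$ such that, for all sufficiently small $\epsilon>0$ and every horizon with $\gamma^\ell\le\epsilon$,*
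$$N_{\rm upd}(M,\epsilon)\ge\exp(\epsilon^{-\kappa'})\qquad\text{and}\qquad N_{\rm cert}(M,\epsilon)\ge\exp(\epsilon^{-\kappa'}).$$

**Theorem 3.4** (Proof in Appendix B). *For every fixed game with $C,D\ge2$ there is a constant $A$ such that, for all $0<\epsilon\le1/2$ and all horizons, both $N_{\rm upd}(M,\epsilon)$ and $N_{\rm cert}(M,\epsilon)$ are at most $\exp(A\epsilon^{-\kappa}\log(1/\epsilon))$. The certificate needs only one collection per stage.*

The exponent comes from balancing two constructions. Let $H\approx\log(1/\epsilon)/\log(1/\gamma)$ be the effective horizon. At stage $\tau$, one can list the future policies of $\circ$, which gives a collection of log-size about $D^{H-\tau}$. One can instead interpolate between the past histories of $\circ$, which gives log-size about $(CD)^\tau$. The smaller of the two peaks at $\gamma^{-\kappa H}\approx\epsilon^{-\kappa}$. For $C=D=2$ and $\gamma=0.9$, the exponent is about $4.39$.

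If the state space may grow polynomially, the blow-up already occurs at inverse-linear accuracy.

**Theorem 3.5** (Proof in Appendix C). *Let $L\ge1$, $\ell=3L+4$ and $\gamma=1-1/\ell$. There is a game with $O(\ell^2)$ states, $C=D=2$, $|U^\bullet|=3$, $|Z^\bullet|=6$ and $\|r\|_\infty\le2$ in which the following hold for $\epsilon\le1/(15000\,\ell)$.*

1. *Both $N_{\rm upd}(M,\epsilon)$ and $N_{\rm cert}(M,\epsilon)$ are at least $\exp(4^L/8)$.*
2. *At some reachable occupancy state with a single history of $\circ$, every $\epsilon$-update with entries in $[-B,B]$ has $\exp(\Omega(4^L/\ell^4))$ vectors.*

Return vectors of policies have entries in $[-B,B]$. Part 2 shows that, with such vectors, keeping a separate collection for each history of $\circ$ does not remove the blow-up.

### 3.2 The Replay Game

In our game, $\bullet$ receives a long key and hides a bit. It must then replay the key to $\circ$, who guesses the bit. Each map from keys to bits is a possible policy of $\bullet$, and a sound collection must contain a good reply to every one of them. The difficulty is to enforce the replay with finitely many states, and to stop a certificate from treating the keys separately.

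Fix $L\ge1$. Let $U^\circ=\{0,\dots,C-1\}$ and $Z^\circ=\{0,\dots,D-1\}$, and call the elements of $Z^\circ$ *letters*. A *block* is an element of $(U^\circ\times Z^\circ)^L$. Put $K=\lceil L\log(CD)/\log D\rceil$ and fix an injective *code* from blocks to words of $K$ letters. A *key* is a nonempty sequence of blocks, coded by concatenation. Let
$$U^\bullet=Z^\circ\cup\{\mathtt{stop}\},\qquad Z^\bullet=(U^\circ\times Z^\circ)\cup\{\mathtt{blank},\mathtt{closed}\}.$$
Unless stated otherwise, $\bullet$ observes $\mathtt{blank}$, $\circ$ observes $0$, and the reward is $0$. When an action is read as a bit, every action other than $0$ counts as $1$. Play has four phases.

1. **Mode.** At stages $0$ and $1$, player $\circ$ plays two bits. They select one of the modes $\mathtt{open}$, $\mathtt{leak}$, $\mathtt{secret}$ and $\mathtt{decoy}$.

2. **Key.** Play proceeds in rounds of $L+1$ stages. In each of the first $L$ stages, $\bullet$ observes a pair $(u,z)$, and these pairs form the next block of the key.
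   - In modes $\mathtt{open}$ and $\mathtt{leak}$, $u$ is the action of $\circ$, and $z$ is a uniform letter that $\circ$ also observes.
   - In the other two modes, the pair is uniform and $\circ$ learns nothing.

   In the last stage of a round, $\circ$ plays a bit that either starts another round or closes the key.

3. **Closing.** At the stage where $\circ$ closes, $\bullet$ observes $\mathtt{closed}$ and a hidden bit $b$ is set. In mode $\mathtt{decoy}$, $b$ is uniform. Otherwise it is the action of $\bullet$ at that stage. In mode $\mathtt{leak}$, player $\circ$ observes $b$. *The state then forgets the mode, except for whether it was $\mathtt{decoy}$.*

4. **Replay.** Player $\bullet$ plays letters until it plays $\mathtt{stop}$, and $\circ$ observes each letter. If the mode was $\mathtt{decoy}$ and $b=1$, then $\circ$ instead observes, letter by letter, the codes of fresh uniform blocks. When $\bullet$ stops, the simultaneous action of $\circ$ is read as a guess $g$ of $b$. The game then enters an absorbing state with reward $0$.

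To check the replay, the state holds an index $j$, drawn uniformly from $\{1,\dots,K\}$ at the start. It also holds four bits $R_1,R_2,R_1',R_2'$, initially $0$, and two bits $\Lambda,\Lambda'$, initially $1$. None of these affects any observation.

*Feeding* a letter $a$ to a bit $R$ replaces $R$ by a Bernoulli variable of mean $(R+a+1)/(D+1)$. A bit that does not *survive* is set to $0$. All draws below are independent.

- When a block of the key is completed, the $j$-th letter of its code is fed to $R_1$ and $R_2$. The bit $\Lambda$ survives with probability $(D+1)^{-2}$, and $\Lambda'$ survives with probability $\gamma^K(D+1)^{-4}$.
- When $\bullet$ completes a group of $K$ letters in the replay, the $j$-th of them is fed to $R_1'$ and $R_2'$. The bit $\Lambda$ survives with probability $(D+1)^{-2}$.

There are two rewards. At closing, in every mode except $\mathtt{leak}$, player $\bullet$ pays a fee $\gamma\Lambda'/(2K)$. If $\bullet$ stops after a multiple of $K$ letters, it receives
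$$\frac{\Lambda}{K}\,\mathbf 1\{g\ne b\}-(R_1-R_1')(R_2-R_2').\tag{2}$$
The state stores the phase, the mode, $b$, $j$, the six bits, a position within a block, and a bounded number of partial blocks. Hence $X$ is finite and independent of $\ell$.

The second term of (2) makes a false replay unprofitable. The fee equalizes the modes, so a certificate must be accurate in all of them. Modes $\mathtt{open}$ and $\mathtt{leak}$ constrain every vector at most keys, which rules out shortcuts through large entries. Mode $\mathtt{decoy}$ penalizes a certificate whose choice of collection reveals information about the key.

Some ingredients are borrowed. Storing a word in the probability of a state goes back to Rabin [13], and the decoy is the real-or-random test of cryptography. Viewing an approximation as a polyhedron nested between two others is standard for extended formulations [14, 15]. The interpolation in Theorem 3.4 is a vector form of the point-set bounds used for POMDPs [16].

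## 4 Consequences for Point-Based Value Iteration

This section applies the lower bound to point-based solvers. In both corollaries, the game, $\epsilon$ and $\ell$ are as in Theorem 3.3.

**Corollary 4.1** (Proof in Appendix D).

1. *Suppose that $\max_{V\in\mathbb V_\tau}F_V$ is within $\epsilon$ of $\upsilon^*_\tau$ at all reachable occupancy states of all stages. Then some collection has at least $\exp(\epsilon^{-\kappa'})$ vectors.*
2. *There are a reachable $s$ and a family $\mathbb V_{\tau+1}$ that never overestimates $\upsilon^*_{\tau+1}$ with the following property. If the sample contains $s$ and has fewer than $\exp(\epsilon^{-\kappa'})$ nonzero slices, the truncated update at $s$ overestimates $\upsilon^*_\tau$ by more than $\epsilon$ at some reachable state.*

The state $s$ in part 2 has only polynomially many nonzero slices in $1/\epsilon$. Thus the soundness claim in [6, Section 3], that the update overestimates the optimal value nowhere, fails in general. Its proof examines sampled states only. Part 1 does not depend on the backup used, so it also applies to the value representations of [7, 8].

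One might store a concave function implicitly instead. Say that $f$ has an *encoding with $q$ constraints* if
$$f(c)=\max\{h\cdot\xi:\ E\xi\le Gc\}$$
and this maximum is finite for all $c\ge0$, where the matrices $E$ and $G$ have $q$ rows.

**Corollary 4.2** (Proof in Appendix D). *Suppose that encoded functions replace the functions $f_V$ in Definitions 3.1 and 3.2. Then at some reachable state every $\epsilon$-update needs at least $\epsilon^{-\kappa'}$ constraints, and so does some function in every $\epsilon$-certificate.*

For a fixed game, the sequence-form linear program [17], truncated at the effective horizon, has size polynomial in $1/\epsilon$. Explicit sound collections can therefore be exponentially larger than a program that solves the whole game. Encodings can save at most one exponential, and their worst-case size remains exponential in the effective horizon.

## 5 Conclusion

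We have determined the worst-case exponent for the size of sound collections in fixed discounted zs-POSGs. It is the same for one update and for a complete certificate. The exponential drop in constraints obtained in [6] cannot be combined with soundness and accuracy in every game, because the cost reappears in the number of vectors.

Our games are constructed, and the results do not show that truncated solvers return poor policies on standard benchmarks. The upper bound uses vectors whose entries may exceed $B$. The exact exponents for bounded vectors and for general encodings remain open.

## A Proof of Theorem 3.3

Consider the replay game and fix $m\ge1$. Let $\mathcal K$ be the set of keys with $m$ blocks, and put
$$n=|\mathcal K|=(CD)^{Lm},\qquad\tau=\tau_m=2+m(L+1),\qquad\Delta=\Delta_m=\frac{\gamma^{Km}(D+1)^{-4m}}{K}.$$
If $\circ$ closes after $m$ rounds, the replay starts at stage $\tau$. The expected fee, discounted to stage $0$, is then $\gamma^\tau\Delta/2$ in every mode that charges it.

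**Proposition A.1.** *If $\ell>\tau+Km$ and $\epsilon\le\gamma^\tau\Delta/100$, then $N_{\rm upd}(M,\epsilon)$ and $N_{\rm cert}(M,\epsilon)$ are at least $\exp(n/8)$.*

Sections A.1 to A.4 prove this proposition and assume its hypotheses. We use Hoeffding's inequality [18] in the following form. An average of $n$ independent variables, each in an interval of length $\lambda$, falls at least $t$ below its mean with probability at most $\exp(-2nt^2/\lambda^2)$.

### A.1 Values in the replay game

A replay is *honest* if $\bullet$ plays the code of its key and then stops.

**Lemma A.2.** *Condition on all actions, all observations and $b$, and suppose that the key lies in $\mathcal K$. The expected reward of the replay, discounted to stage $\tau$, is $\Delta\mathbf 1\{g\ne b\}$ if the replay is honest. Otherwise it is at most $0$.*

*Proof.* The conditioning does not bias $j$ or the draws of the six bits, since they affect no observation. After the letters $a_1,\dots,a_t$ have been fed to a bit that started at $0$, its mean is
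$$\phi(a_1\cdots a_t)=\sum_{i=1}^t(a_i+1)(D+1)^{-(t-i+1)}.$$
This is a finite expansion in base $D+1$ with nonzero digits. So distinct words of length at most $t$ have means at least $(D+1)^{-t}$ apart.

The reward is $0$ unless $\bullet$ stops after $m'K$ letters for some $m'\ge0$. In that case, let $\mathbf a_j$ and $\mathbf a'_j$ be the words fed to $R_1$ and $R_1'$ when the index is $j$. Their lengths are $m$ and $m'$. Given $j$, the bits are independent, so (2) has expectation
$$\frac1K\Big[(D+1)^{-2(m+m')}\mathbf 1\{g\ne b\}-\sum_{j=1}^K\big(\phi(\mathbf a_j)-\phi(\mathbf a_j')\big)^2\Big].$$
For an honest replay, the sum vanishes, $m'=m$, and the reward arrives at stage $\tau+Km$. For any other replay, $\mathbf a_j\ne\mathbf a_j'$ for some $j$. The sum is then at least $(D+1)^{-2\max(m,m')}$, which is no smaller than the first term. ∎

Say that $o^\bullet\in O^\bullet_\tau$ *has key $k$ and bit $b$* if its observations are those produced by $k\in\mathcal K$, ending in $\mathtt{closed}$, and its last action reads as $b$. Given such a history and the history of $\circ$, the hidden state has a law $\nu(\cdot|k,b)$ that is the same in modes $\mathtt{open}$, $\mathtt{leak}$ and $\mathtt{secret}$. In mode $\mathtt{decoy}$, call its law $\nu_{\rm dec}(\cdot|k)$.

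Given weights $\omega(o^\bullet)\ge0$ on these histories, define the following.

- The vector $e_{k,b}$ equals $\omega(o^\bullet)\nu(x|k,b)$ if $o^\bullet$ has key $k$ and bit $b$, and is $0$ elsewhere.
- The vector $e_{\rm dec}$ equals $\omega(o^\bullet)\nu_{\rm dec}(x|k)/n$ if $o^\bullet$ has some key $k\in\mathcal K$, and is $0$ elsewhere.
- The number $w(k)$ is the total weight of the histories with key $k$, and $\bar w=\frac1n\sum_kw(k)$.

For $c\ge0$, let $v(c)$ be the value of the remaining game from the measure $c$ when $\circ$ starts with no information. It is positively homogeneous. Player $\circ$ replies separately at each of its histories, and a maximum of a sum is at most the sum of the maxima. Hence
$$\upsilon^*_\tau(s)\le\sum_{o^\circ}v(s[o^\circ]).\tag{3}$$

**Lemma A.3.** *For all weights $\omega$, sets $S\subseteq\mathcal K$ and maps $\sigma\colon\mathcal K\to\{0,1\}$:*

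1. $v\big(\sum_{k\in S}e_{k,\sigma(k)}\big)\le0$;
2. $v(e_{k,0}+e_{k,1})\le\Delta w(k)/2$ *for every $k$;*
3. $v(e_{\rm dec})\le\frac{\Delta}{2n}\sum_k\min(w(k),\bar w)$.

*Moreover, $\upsilon^*_0(s_0)\ge-\gamma^\tau\Delta/162$.*

*Proof.* Let $\circ$ guess at stage $\tau+Km$, as a function of the key whose code it has seen. If it has seen no valid code, its guess is arbitrary. Player $\bullet$ learns nothing during the replay. By Lemma A.2, it earns at most $\Delta$ times the mass of wrong guesses under honest replay.

For item 1, guess $\sigma(k)$ on seeing $k$. For item 2, guess the bit of larger weight. For item 3, guess $0$ exactly when the key shown satisfies $w(k)\ge\bar w$. The mass of wrong guesses is then
$$\frac1{2n}\sum_{k:\,w(k)<\bar w}w(k)+\frac{\bar w}{2n}\,\big|\{k:w(k)\ge\bar w\}\big|=\frac1{2n}\sum_k\min(w(k),\bar w).$$

For the last claim, let $\bullet$ play uniform bits until it observes $\mathtt{closed}$, and then replay honestly. Condition on the history of $\circ$ when it closes, say after $i$ rounds. In modes $\mathtt{open}$ and $\mathtt{secret}$, $b$ is uniform and independent of all that $\circ$ sees. The same holds in mode $\mathtt{decoy}$, where the true key and the decoy have the same law. In these three modes, a completed replay refunds the fee exactly in expectation. In mode $\mathtt{leak}$, there is no fee and the expected reward is nonnegative.

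If the horizon interrupts the replay, then $i>m$. The loss is then at most
$$\gamma^{\tau_i}\Delta_i/2\le\gamma^\tau\Delta(D+1)^{-4}/2\le\gamma^\tau\Delta/162.\qquad∎$$

For each mode, define a policy of $\circ$ for the first $\tau$ stages, called its *script*. It selects that mode and closes after exactly $m$ rounds, using actions $0$ and $1$ for bits. At the stages that generate the key, it plays uniformly in modes $\mathtt{open}$ and $\mathtt{leak}$, and plays $0$ otherwise. Under every script, the key is uniform on $\mathcal K$, whatever $\bullet$ does.

If $\omega(o^\bullet)$ is the product of the action probabilities of $\bullet$ along $o^\bullet$, the slices at stage $\tau$ are as follows.

| Script | Slices |
|---|---|
| $\mathtt{open}$ | $(e_{k,0}+e_{k,1})/n$, one for each $k$ |
| $\mathtt{leak}$ | $e_{k,b}/n$, one for each $(k,b)$ |
| $\mathtt{secret}$ | the single slice $\sum_k(e_{k,0}+e_{k,1})/n$ |
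| $\mathtt{decoy}$ | the single slice $e_{\rm dec}$ |

### A.2 Two facts about collections

**Lemma A.4.** *For every collection $V$ in a certificate, some continuation policy of $\bullet$ earns at least $f_V(c)$ from every $c\ge0$ against every continuation policy of $\circ$. In particular, $f_V\le v$ at stage $\tau$.*

*Proof.* We use backward induction. The claim is trivial at stage $\ell$. At an earlier stage, let $\bullet$ draw $(V',u^\bullet)$ from $\theta_V(\cdot|o^\bullet)$, play $u^\bullet$, and continue with the policy of $V'$. By perfect recall, this is equivalent to a behavioral policy.

Fix a deterministic policy of $\circ$, with first action $u^\circ$. By induction, the continuation from $c^{V',u^\circ,z^\circ}$ earns at least $f_{V'}(c^{V',u^\circ,z^\circ})$. The total is therefore at least $\mathbb B_{\theta_V}(c)\ge f_V(c)$. ∎

**Lemma A.5.** *Let $f$ be the minimum of fewer than $\exp(n/8)$ linear functions. Put*
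$$P(k)=f(e_{k,0})+f(e_{k,1}),\qquad Q(k)=f(e_{k,0}+e_{k,1}).$$
*There are a map $\sigma\colon\mathcal K\to\{0,1\}$ and a set $S\subseteq\mathcal K$ with $|S|\ge n/4$ such that*
$$f\Big(\sum_ke_{k,\sigma(k)}\Big)+f\Big(\sum_ke_{k,1-\sigma(k)}\Big)\ge\sum_kP(k)+\frac12\sum_{k\in S}\big(Q(k)-P(k)\big).\tag{4}$$

*Proof.* Let $\alpha$ be one of the linear functions. For each $k$, the two excesses $\alpha\cdot e_{k,b}-f(e_{k,b})$ are nonnegative, and their sum is at least $Q(k)-P(k)$. Let $\sigma_\alpha(k)$ be a bit with the larger excess.

A uniformly random $\sigma$ agrees with $\sigma_\alpha$ on fewer than $n/4$ keys with probability at most $\exp(-n/8)$. So some $\sigma$ agrees with every $\sigma_\alpha$ on at least $n/4$ keys. Take an $\alpha$ that attains the first term of (4), and let $S$ be its set of agreement with $\sigma$. That term is at least
$$\sum_kf(e_{k,\sigma(k)})+\frac12\sum_{k\in S}\big(Q(k)-P(k)\big).$$
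The second term is at least $\sum_kf(e_{k,1-\sigma(k)})$, because $f$ is superadditive. Adding the two bounds gives (4). ∎

### A.3 The bound for updates

Let $\bullet$ play uniform bits at all stages before $\tau$, and let $\omega$ be the resulting weights. Then $w(k)=1$, and each $e_{k,b}$ has mass $1/2$. Let $s$ be the occupancy state reached when $\circ$ follows script $\mathtt{open}$ or script $\mathtt{leak}$, each with probability $1/2$. It has $3n$ nonzero slices, and honest replay gives $\upsilon^*_\tau(s)\ge\Delta/4$.

Suppose that $V$ is an $\epsilon$-update at $s$ with $|V|<\exp(n/8)$. Put $f=f_V/\Delta$ and $\eta=1/100$, so that the tolerance is at most $\eta\Delta$. With $P$ and $Q$ as in Lemma A.5, let
$$\Phi(S)=\frac1n\Big[\sum_{k\in S}Q(k)+\sum_{k\notin S}P(k)\Big].$$
Accuracy gives, for every $S$,
$$\Phi(S)+\Phi(\mathcal K\setminus S)=2F_V(s)/\Delta\ge\tfrac12-2\eta.\tag{5}$$

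Fix $S$ and a bit $b$. Change the last decision rule of $\bullet$ so that it plays $b$ whenever $k\notin S$. This is allowed, since $\bullet$ has seen the whole key by stage $\tau-1$. Under script $\mathtt{open}$, the resulting reachable state has slices $(e_{k,0}+e_{k,1})/n$ for $k\in S$ and $2e_{k,b}/n$ for $k\notin S$. Its value is at most $\Delta|S|/(2n)$, by (3) and Lemma A.3.

Soundness, averaged over the two values of $b$, gives $\Phi(S)\le|S|/(2n)+\eta$. Applying this to $\mathcal K\setminus S$ and using (5), we obtain
$$\Phi(S)\ge\frac{|S|}{2n}-3\eta\qquad\text{for every }S.\tag{6}$$

Now take $\sigma$ and $S$ from Lemma A.5. If $\bullet$ plays $\sigma(k)$ at stage $\tau-1$ and $\circ$ follows script $\mathtt{secret}$, the reachable state has the single slice $\frac2n\sum_ke_{k,\sigma(k)}$. Its value is at most $0$, and the same holds for $1-\sigma$. By soundness, the left side of (4) is at most $n\eta$.

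The right side of (4) equals $\frac n2(\Phi(\emptyset)+\Phi(S))$, which is at least $n(\frac1{16}-3\eta)$ by (6). Hence $\eta\ge1/64$, a contradiction.

### A.4 The bound for certificates

Suppose that an $\epsilon$-certificate has fewer than $\exp(n/8)$ vectors in each collection of stage $\tau$. In this section, put $\eta=\frac1{100}+\frac1{162}<\frac1{32}$. By Lemma A.3,
$$f_{V_0}(s_0)\ge-\eta\gamma^\tau\Delta.\tag{7}$$

Starting from $V_0$, let $\bullet$ draw $(V_{t+1},u^\bullet_t)$ from $\theta_{V_t}(\cdot|o^\bullet_t)$ at each stage $t<\tau$. Write $\pi=(V_1,\dots,V_\tau)$ for the resulting path. Given a script of $\circ$, let $c_{\pi,o^\circ}(x,o^\bullet)=\Pr(\pi,x,o^\bullet,o^\circ)$ at stage $\tau$.

Apply $f_V\le\mathbb B_{\theta_V}$ at stages $0,\dots,\tau-1$. At each stage, bound the minimum over $u^\circ$ in (1) by the average under the script. By positive homogeneity,
$$f_{V_0}(s_0)\le\mathbb E\Big[\sum_{t<\tau}\gamma^tr(x_t,u_t)\Big]+\gamma^\tau\sum_\pi\sum_{o^\circ}f_{V_\tau}(c_{\pi,o^\circ}).\tag{8}$$
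The expectation is $0$ for script $\mathtt{leak}$ and $-\gamma^\tau\Delta/2$ for the other scripts.

For each $\pi$, the vectors $c_{\pi,o^\circ}$ are those in the table of Section A.1, with weights
$$\omega_\pi(o^\bullet)=\prod_{t<\tau}\theta_{V_t}(V_{t+1},u^\bullet_t|o^\bullet_t).$$
These weights do not depend on the script. Define $w_\pi$, $\bar w_\pi$, $P_\pi$ and $Q_\pi$ from $\omega_\pi$ and $f=f_{V_\tau}/\Delta$. For a fixed sequence of observations, the weights sum to one over all paths and action sequences. Thus $\sum_\pi w_\pi(k)=1$ for each $k$, and $\sum_\pi\bar w_\pi=1$.

Combining (7) and (8) for scripts $\mathtt{leak}$ and $\mathtt{open}$ gives
$$\frac1n\sum_{\pi,k}P_\pi(k)\ge-\eta,\qquad\frac1n\sum_{\pi,k}\Big(\frac{w_\pi(k)}2-Q_\pi(k)\Big)\le\eta.\tag{9}$$
For script $\mathtt{decoy}$, we also use Lemmas A.3 and A.4, and obtain $\frac1{2n}\sum_{\pi,k}\min(w_\pi(k),\bar w_\pi)\ge\frac12-\eta$. Equivalently,
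$$\frac1{2n}\sum_{\pi,k}\big(\bar w_\pi-w_\pi(k)\big)_+\le\eta.\tag{10}$$
In words, the path is nearly independent of the key.

Fix $\pi$ and apply Lemma A.5, obtaining a set $S_\pi$. By Lemmas A.3 and A.4, the left side of (4) is at most $0$. The same lemmas give $P_\pi(k)\le0$ and $Q_\pi(k)\le w_\pi(k)/2$ for all $k$. Since $|S_\pi|\ge n/4$,
$$\begin{aligned}0&\ge2\sum_kP_\pi(k)+\sum_{k\in S_\pi}Q_\pi(k)\\&\ge2\sum_kP_\pi(k)+\frac{n\bar w_\pi}8-\frac12\sum_k\big(\bar w_\pi-w_\pi(k)\big)_+-\sum_k\Big(\frac{w_\pi(k)}2-Q_\pi(k)\Big).\end{aligned}$$
Sum over $\pi$ and divide by $n$. By (9) and (10), we get $0\ge\frac18-4\eta$, which contradicts $\eta<1/32$. This proves Proposition A.1. ∎

### A.5 Choice of parameters

Put $\mu=\gamma^{L+K+1}(D+1)^{-4}$, so that $\gamma^{\tau_m}\Delta_m=\gamma^2\mu^m/K$. Then $n=\mu^{-m\kappa_L}$, where
$$\kappa_L=\frac{L\log(CD)}{(L+K+1)\log(1/\gamma)+4\log(D+1)}.$$
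As $L\to\infty$, we have $K/L\to\log(CD)/\log D$, and so $\kappa_L\to\kappa$. Fix $L$ with $\kappa_L>\kappa'$. This fixes the game.

For small $\epsilon$, let $m\ge1$ be the largest integer with $\gamma^2\mu^m/(100K)\ge\epsilon$. If $\gamma^\ell\le\epsilon$, then
$$\gamma^{\tau+Km}\ge\gamma^\tau\Delta\ge100\epsilon>\gamma^\ell.$$
Thus $\ell>\tau+Km$, and Proposition A.1 applies. By maximality of $m$,
$$n\ge\Big(\frac{\gamma^2\mu}{100K\epsilon}\Big)^{\kappa_L},$$
which exceeds $8\epsilon^{-\kappa'}$ once $\epsilon$ is small enough. ∎

## B Proof of Theorem 3.4

**Lemma B.1.** *Let $W\subset[-B,\infty)^d$ be a collection, and let $c_1,\dots,c_q\ge0$. There is a collection $V\subset[-B,\infty)^d$ with $|V|\le(d+1)^q$ such that $f_V\le f_W$ on all nonnegative vectors, with equality at $c_1,\dots,c_q$.*

*Proof.* Let $V$ be the set of vertices of the polyhedron
$$\{\alpha\in[-B,\infty)^d:\ \alpha\cdot c_i\ge f_W(c_i)\text{ for all }i\}.$$
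This polyhedron contains $W$ and contains no line. It has at most $\binom{d+q}{q}\le(d+1)^q$ vertices. For $c\ge0$, the function $\alpha\mapsto\alpha\cdot c$ is bounded below on it, and so attains its minimum at a vertex. Hence $f_V(c)\le f_W(c)$. The defining inequalities give equality at each $c_i$. ∎

Let $H$ be the least nonnegative integer with $2B\gamma^H\le\epsilon$, and put
$$H'=\min(H,\ell),\qquad B_t=\|r\|_\infty\sum_{i=0}^{\ell-t-1}\gamma^i,\qquad t^*=\frac{H\log D}{\log D+\log(CD)}.$$
The *truncated game* ends at stage $H'$ with terminal payoff $-B_{H'}$. Truncation never raises a return. It lowers a return by at most $\epsilon$, discounted to stage $0$.

By the choice of $t^*$,
$$(CD)^{t^*}=D^{H-t^*}=\gamma^{-\kappa H}=O(\epsilon^{-\kappa}).$$
At stages $t\le H$, vectors have dimension at most $d=|X|(|U^\bullet||Z^\bullet|)^H$, and $\log(d+1)=O(\log(1/\epsilon))$. It therefore suffices to use one vector when $t\ge H'$, and otherwise at most
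$$C^{D^{H-t}}\ \text{ vectors if }t\ge t^*,\qquad(d+1)^{(CD)^t}\ \text{ vectors if }t<t^*.\tag{11}$$

**Updates.** Let $s$ be reachable at stage $t<\ell$. If $t\ge H'$, then $t\ge H$. The constant vector $-B_t$ is then an $\epsilon$-update, because $2B\le\gamma^{-t}\epsilon$.

Otherwise, fix a continuation policy of $\bullet$ that is optimal at $s$. Let $W$ consist of the return vectors against it, in the truncated game, of the deterministic policy trees of $\circ$. Then $W$ is an $\epsilon$-update with entries at least $-B$. Each tree has at most $D^{H-t}$ nodes, so $|W|\le C^{D^{H-t}}$. If $t\ge t^*$, use $W$. If $t<t^*$, apply Lemma B.1 to $W$ and the $(CD)^t$ slices of $s$. This preserves both accuracy and soundness.

**Certificates.** Fix an optimal policy $a^\bullet$. We use one collection $V_t$ per stage, and take $\theta$ to be the decision rule $a^\bullet_t$. For $t\ge H'$, let $V_t$ consist of the constant vector $-B_t$. The backup inequality holds at these stages, since $B_t=\|r\|_\infty+\gamma B_{t+1}$.

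For $t<H'$, expand the backup of $V_{t+1}$ into a collection $W_t$. It has at most $C|V_{t+1}|^D$ vectors, and their entries are at least $-\|r\|_\infty-\gamma B=-B$. If $t\ge t^*$, put $V_t=W_t$. If $t<t^*$, obtain $V_t$ from $W_t$ by Lemma B.1, using the $(CD)^t$ slices generated by $a^\bullet$ and the uniform policy of $\circ$. The backup inequalities and the bounds (11) then hold.

In (1), the successors of these slices are positive multiples of the corresponding slices at stage $t+1$. By backward induction, $f_{V_t}$ equals, on each of these slices, the best-response value against $a^\bullet$ in the truncated game. In particular, $f_{V_0}(s_0)\ge\upsilon^*_0(s_0)-\epsilon$. ∎

## C Proof of Theorem 3.5

Take the replay game with $C=D=2$, so that $K=2L$, and code a block by listing its $2L$ bits. Decoy letters are then independent uniform bits, and only the $j$-th letter of the current block or group needs to be stored. The state consists of $j$, a position and $O(1)$ bits, so $|X|=O(\ell^2)$.

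Take $m=1$. Then $n=4^L$ and $\tau+K=3L+3=\ell-1$. Since $(1-1/\ell)^{\ell-1}\ge1/e$ and $L\le\ell/3$,
$$\frac{\gamma^\tau\Delta}{100}=\frac{\gamma^{\ell-1}}{16200\,L}\ge\frac1{15000\,\ell}.$$
Part 1 now follows from Proposition A.1.

For part 2, let $\bullet$ play uniform bits and let $\circ$ follow script $\mathtt{secret}$. The resulting state has the single slice $c=\frac1n\sum_k(e_{k,0}+e_{k,1})$, and its value is at least $\Delta/2$. Let $V$ be an $\epsilon$-update at this state with entries in $[-B,B]$.

Accuracy gives $\alpha\cdot c\ge0.49\Delta$ for every $\alpha\in V$. For each $\sigma$, put $c_\sigma=\frac2n\sum_ke_{k,\sigma(k)}$. As in Section A.3, soundness requires some $\alpha\in V$ with $\alpha\cdot c_\sigma\le0.01\Delta$.

For fixed $\alpha$ and uniformly random $\sigma$, the quantity $\alpha\cdot c_\sigma$ is an average of $n$ independent variables in $[-B,B]$, and its mean is $\alpha\cdot c$. By Hoeffding's inequality, it is at most $0.01\Delta$ with probability at most $\exp(-n\Delta^2/(9B^2))$. Hence $|V|\ge\exp(n\Delta^2/(9B^2))$. Finally, $\Delta=\Omega(1/\ell)$ and $B\le2\ell$. ∎

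## D Proofs of the Corollaries

*Proof of Corollary 4.1.* Let $s$ be the state of Section A.3, with the parameters of Section A.5. It has $3n=O(\epsilon^{-\kappa_L})$ nonzero slices. In part 1, a collection that attains the maximum at $s$ is an $\epsilon$-update at $s$, so the lower bound applies to it.

For part 2, fix a continuation policy of $\bullet$ that is optimal at $s$. Let $\mathbb V_{\tau+1}$ contain only the collection that Theorem 2.1 associates with this policy from stage $\tau+1$ on. The policy's first decision rule is a feasible $\theta$, so the linear program has value at least $\upsilon^*_\tau(s)$.

The truncated collection keeps a minimizer for each slice of $s$, and is therefore accurate at $s$. It has fewer than $\exp(\epsilon^{-\kappa'})$ vectors, so it is not an $\epsilon$-update. It must then overestimate the value by more than $\gamma^{-\tau}\epsilon\ge\epsilon$ at some reachable state. ∎

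*Proof of Corollary 4.2.* By linear programming duality,
$$f(c)=\min\{\lambda\cdot Gc:\ \lambda\ge0,\ E^\top\lambda=h\}.$$
The minimum is attained at a vertex of the feasible set, and this set does not depend on $c$. A vertex is determined by its support, so there are at most $2^q$ vertices. Thus $f=f_V$ for a collection with $|V|\le2^q$. Theorem 3.3 gives $2^q\ge\exp(\epsilon^{-\kappa'})$, and hence $q\ge\epsilon^{-\kappa'}$. ∎
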